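# Control-dependent reflection costs and a creeping criterion for reflected McKean–Vlasov stochastic differential equations with Poisson jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-dimensional reflected McKean–Vlasov equations with Poisson jumps in which the control acts on the drift and also sets the price of reflection. The coefficients are Lipschitz, and the noise coefficients at the boundary are assumed to remain comparable as time and the law vary. We first extend Vigon's integral test from Lévy processes to these equations. The test, together with the finiteness or not of the variation of the boundary noise, decides for all controls at once whether the continuous part of the reflecting process vanishes, is singular, or is absolutely continuous. We then compute the lower semicontinuous envelope of the cost. Jumps of the reflecting process are charged at the average price, its singular part at the lowest price, and its absolutely continuous part by a priority rule. The envelope attains its minimum, which equals the value of the strict problem. A strict optimal control exists under a modified Roxin condition, whereas the usual one is insufficient.

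## 1. Introduction

McKean–Vlasov stochastic differential equations describe a typical member of a large, weakly interacting population [13, 16]. When the state is a reserve, an inventory or a workload, it is kept nonnegative by a reflecting process $K$, and sudden shocks are modelled by Poisson jumps. Well-posedness of such equations was studied by Jarni, Missaoui and Ouknine [7].

Optimal controls are usually constructed by relaxation. An action $u_t$ is replaced by a probability measure $q_t$ on the action space, and every coefficient is averaged against $q_t$ [3, 4]. Laayoun and Missaoui [11] applied this method to reflected diffusions. Lu and Wang [12] treated reflected McKean–Vlasov equations with jumps and a reflection cost $\int c(t,X_t,\mathcal L_{X_t})\,dK_t$. They obtained optimal relaxed controls, strict optimal controls under Roxin's condition, and equality of the two values.

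In these works the price $c$ does not depend on the action. Yet the cost of a shortage, or of an emergency injection of capital, may well depend on the operating mode in force when it occurs. This leads to our question: *if the reflection cost is $\int c(t,\mathcal L_{X_t},u_t)\,dK_t$, what does a relaxed control pay?* Averaging is no longer automatic, because relaxed controls describe oscillations with respect to $dt$, while this cost is an integral with respect to $dK_t$.

Kurtz and Stockbridge [8, 9] allow controlled singular costs by introducing a second relaxed control for the singular part. Our question is how that second control is constrained by the first when both are limits of one strict control. For jumps of $K$ the answer is the averaging familiar from Kushner's work on controlled jumps [10]. The difficulty lies in the continuous part $K^c$, and one must first decide whether it is present.

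For a reflected Lévy process this is the classical problem of downward creeping. It was studied by Millar [14], and Vigon [17] solved it by an integral test, using Wiener–Hopf factorization. That tool is unavailable when the coefficients depend on the state, its law and a control. Chaumont and Pellas [2] studied creeping through deterministic curves and raised the question of adapted ones. Itô calculus was applied to reflecting processes by Pihlsgård and Glynn [15]. We know of no previous version of Vigon's test for state-dependent equations.

Our results hold under the Lipschitz and growth conditions of [12] and a comparability condition (A.5) on the noise at the boundary.

First, we prove that Vigon's test governs $K^c$ for every control (Theorem 3.1). The proof uses Itô's formula and an upcrossing estimate. It concerns the total continuous push $K^c$, and not first passage at one prescribed level.

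Second, we identify the relaxed cost and show that it attains its minimum (Theorem 3.2). Jumps of $K$ are always charged at the price $\int c\,dq_t$, and the rest depends on the boundary noise as follows.

| Noise at the boundary | $K^c$ | Price of $dK^c$ |
|---|---|---|
| Infinite variation, Vigon's integral diverges | zero | none arises |
| Infinite variation, Vigon's integral converges | singular | $\min_a c$ |
| Finite variation | absolutely continuous | cheapest outward actions first |

Third, a strict optimal control exists if Roxin's condition holds after the expected cost of overshoots is added to the running cost (Corollary 3.1). Finally, the relaxed cost of every relaxed control is a limit of costs of piecewise constant strict controls (Theorem 3.3). It is therefore exactly the lower semicontinuous envelope of the strict cost.

Section 2 formulates the problem. Section 3 contains the results, their proofs and examples. Three standard tools are recalled in the Appendix.

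## 2. Preliminaries and Problem Formulation

Fix $T>0$ and $x_0\ge0$. Let $\mathcal P_2$ be the space of probability measures on $\mathbb R_+$ with finite second moment, with the Wasserstein distance $W_2$, and put $|\mu|_2=W_2(\mu,\delta_0)$. We write $y^\pm=\max(\pm y,0)$.

### 2.1. The Skorokhod Reflection Problem

For a càdlàg path $Y$ with $Y_0\ge0$, the Skorokhod problem has the solution $K_t=\sup_{s\le t}Y_s^-$, $X=Y+K$. The measure $dK$ is carried by $\{X=0\}$, and
$$\Delta K_t=(X_{t-}+\Delta Y_t)^-,\qquad K_t-K_s\le\sup_{s\le v\le t}|Y_v-Y_s|. \tag{2.1}$$
Put $K^d_t=\sum_{s\le t}\Delta K_s$ and $K^c=K-K^d$. The measure $dK^c$ is carried by $\{t:X_{t-}=X_t=0\}$.

### 2.2. Strict and Relaxed Controls

A *basis* is a filtered probability space satisfying the usual conditions. It carries a Brownian motion $B$ and an independent Poisson random measure $N$ with compensator $\nu(dz)\,dt$. Let $A$ be the action space.

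**Definition 2.1.** A *relaxed control* $r$ consists of a basis, a predictable $\mathcal P(A)$-valued process $q$, and a square-integrable adapted pair $(X,K)$ solving the Skorokhod problem for
$$Y_t=x_0+\int_0^t\!\!\int_A b(s,X_s,\mu_s,a)\,q_s(da)\,ds+\int_0^t\sigma(s,X_s,\mu_s)\,dB_s+\int_0^t\!\!\int\gamma(s,X_{s-},\mu_s,z)\,\widetilde N(ds,dz),$$
where $\mu_s=\mathcal L_{X_s}=\mathcal L_{X_{s-}}$. The control is *strict* if $q_t=\delta_{u_t}$ for a predictable process $u$. It is a *step control* if, moreover, $u$ is constant and $\mathcal F_{t_j}$-measurable on each interval $(t_j,t_{j+1}]$ of a deterministic partition.

The sets of relaxed and strict controls are denoted by $\mathcal R$ and $\mathcal U$. The cost of $\alpha\in\mathcal U$ is
$$J(\alpha)=\mathbb E\Big[\int_0^Tf(t,X_t,\mu_t,u_t)\,dt+\int_0^Tc(t,\mu_t,u_t)\,dK_t+g(X_T,\mu_T)\Big].$$
Predictability prevents the controller from seeing a jump before choosing its price. Since $X=0$ wherever $K$ increases, a dependence of $c$ on $X_t$ would add nothing.

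We regard $q_t(da)\,dt$ as a random element of the compact space $\mathcal V$ of measures on $[0,T]\times A$ with Lebesgue first marginal. We write $r^n\to r$ if $(X^n,K^n,q^n)$ converges in law to $(X,K,q)$ in $D([0,T],\mathbb R_+)^2\times\mathcal V$.

### 2.3. Basic Assumptions

Let $\|\cdot\|$ denote the norm of $L^2(\nu)$.

**(A.1)** $A$ is a compact metric space and $\nu$ is a Lévy measure on $\mathbb R\setminus\{0\}$.

**(A.2)** The maps $b$, $\sigma$ and $(t,x,\mu)\mapsto\gamma(t,x,\mu,\cdot)\in L^2(\nu)$ are continuous. They are Lipschitz in $(x,\mu)$ with a constant $L$ independent of $(t,a)$.

**(A.3)** $|b|+|\sigma|+\|\gamma\|+\|\gamma\|_{L^4(\nu)}\le C(1+x+|\mu|_2)$.

**(A.4)** The functions $f,c,g$ are continuous, and $|f|+|g|\le C(1+x^2+|\mu|_2^2)$.

**(A.5)** Put $\sigma_0=|\sigma(0,0,\delta_0)|$ and $\gamma_0=\gamma(0,0,\delta_0,\cdot)$. For every compact $\mathcal K\subset\mathcal P_2$ there is $\theta\ge1$ such that, for all $t\in[0,T]$ and $\mu\in\mathcal K$,
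$$\theta^{-1}\sigma_0\le|\sigma(t,0,\mu)|\le\theta\sigma_0,\qquad\theta^{-1}\gamma_0^\pm\le\gamma(t,0,\mu,\cdot)^\pm\le\theta\gamma_0^\pm\quad\nu\text{-a.e.}$$

Conditions (A.1)–(A.3) are those of [12]. Condition (A.5) concerns only $x=0$ and allows degenerate noise. It holds if $\sigma$ and $\gamma$ at $x=0$ do not depend on $(t,\mu)$. It also holds if $\gamma=\vartheta(t,x,\mu)z$ with $\vartheta$ continuous and positive at $x=0$, provided $\sigma(\cdot,0,\cdot)$ vanishes everywhere or nowhere.

### 2.4. Well-posedness and Compactness

**Proposition 2.1** ([12]). *Assume (A.1)–(A.3).*

*(a) On any basis, each predictable $q$ determines a unique solution $(X,K)$. With $C$ independent of the control,*
$$\mathbb E\Big[\sup_tX_t^4+K_T^4\Big]\le C,\qquad\mathbb E\sup_{s\le v\le t}|Y_v-Y_s|^2\le C(t-s).$$

*(b) Every sequence in $\mathcal R$ has a subsequence converging to an element of $\mathcal R$.*

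*(c) If $q^n\to q$ in probability on a fixed basis, then $\mathbb E\sup_t\big(|X^n_t-X_t|^2+|K^n_t-K_t|^2\big)\to0$.*

Parts (a) and (b) are contained in Proposition 2.1, Lemma 3.1 and the proof of Theorem 3.1 of [12]. For (c), Gronwall's lemma bounds the expectation by
$$C\,\mathbb E\sup_t\Big|\int_0^t\!\!\int_Ab(s,X_s,\mu_s,a)(q^n_s-q_s)(da)\,ds\Big|^2,$$
which tends to zero, as in the proof of Theorem 3.2 there.

By (a), all the laws $\mu_t$ lie in one compact set $\mathcal K$, for which we fix $\theta$. The flows $t\mapsto\mu_t$ are equicontinuous and $X$ has no fixed jump times. Hence
$$r^n\to r\quad\Longrightarrow\quad\sup_tW_2(\mu^n_t,\mu_t)\to0. \tag{2.2}$$

### 2.5. Types of Boundary Noise and the Relaxed Cost

For $y>0$ put
$$\Pi(y)=\nu(\gamma_0<-y),\qquad h(y)=1+\frac{\sigma_0^2}{y}+\int\gamma_0^+\Big(1\wedge\frac{\gamma_0^+}{y}\Big)d\nu,\qquad\Upsilon=\int_0^1\frac{\Pi(y)}{h(y)}\,dy .$$
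The function $h$ is nonincreasing and $yh(y)$ is nondecreasing. For pure-jump noise of infinite variation, $\Upsilon<\infty$ is Vigon's condition for downward creeping [17].

**Definition 2.2.** The boundary noise is of

- *type I* if $\Upsilon=\infty$;
- *type II* if $\Upsilon<\infty$ and $h(0+)=\infty$;
- *type III* if $\Upsilon<\infty$ and $h(0+)<\infty$.

If $\sigma_0>0$, the type is II. Type III means precisely that $\sigma_0=0$ and $\gamma_0\in L^1(\nu)$. In that case we define the effective drift at the boundary by
$$b_0(t,\mu,a)=b(t,0,\mu,a)-\int\gamma(t,0,\mu,z)\,\nu(dz).$$
It is continuous on $[0,T]\times\mathcal K\times A$, by (A.2), (A.5) and dominated convergence.

Still in type III, for $\pi\in\mathcal P(A)$ define
$$\Phi(t,\mu,\pi)=\min\Big\{\int c\,b_0^-\chi\,d\pi\;:\;0\le\chi\le1,\ \int b_0^-\chi\,d\pi=k\Big\},\qquad k=\Big(\int b_0\,d\pi\Big)^-. \tag{2.3}$$
Thus the net push $k$ is attributed to the outward actions in increasing order of price. For every admissible $\chi$ and every $p\in\mathbb R$,
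$$\int c\,b_0^-\chi\,d\pi=pk-\int(p-c)\,b_0^-\chi\,d\pi\ \ge\ pk-\int(p-c)^+b_0^-\,d\pi . \tag{2.4}$$
Put $c_*(t,\mu)=\min_ac(t,\mu,a)$. As in the Neyman–Pearson lemma, equality holds in (2.4) for
$$p=\min\Big\{p'\ge c_*:\int_{\{c\le p'\}}b_0^-\,d\pi\ge k\Big\},\qquad\chi=\mathbf 1_{\{b_0<0\}}\big(\mathbf 1_{\{c<p\}}+\kappa\mathbf 1_{\{c=p\}}\big), \tag{2.5}$$
where $\kappa\in[0,1]$ is the smallest number making $\chi$ admissible. These choices are Borel in $(t,\mu,\pi)$. If $k=0$, then $p=c_*$, $\chi=0$ and $\Phi=0$.

In all types, let
$$\Lambda(t,x,\mu)=\int\big(x+\gamma(t,x,\mu,z)\big)^-\nu(dz),\qquad\Lambda_t=\Lambda(t,X_t,\mu_t).$$
By (2.1), the compensator of $K^d$ is $\int\Lambda_t\,dt$. In particular, $\mathbb E\int_0^T\Lambda_t\,dt\le\mathbb EK_T\le C$. Put $\tilde f=f+c\Lambda$ and
$$J_0(r)=\mathbb E\Big[\int_0^T\!\!\int_A\tilde f(t,X_t,\mu_t,a)\,q_t(da)\,dt+g(X_T,\mu_T)\Big].$$
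For a strict control, compensation gives
$$J(\alpha)=J_0(\alpha)+\mathbb E\int_0^Tc(t,\mu_t,u_t)\,dK^c_t. \tag{2.6}$$

**Definition 2.3.** The *relaxed cost* is
$$\bar J(r)=J_0(r)+\begin{cases}0&\text{in type I},\\[2pt] \mathbb E\int_0^Tc_*(t,\mu_t)\,dK^c_t&\text{in type II},\\[2pt] \mathbb E\int_0^T\mathbf 1_{\{X_t=0\}}\Phi(t,\mu_t,q_t)\,dt&\text{in type III}.\end{cases}$$

## 3. Main Results and Proofs

We begin with estimates near the boundary. Constants $C$ do not depend on the control. For a given control, let $\beta_t,\sigma_t,\gamma_t$ be the averaged drift and the noise coefficients evaluated at $(t,X_t,\mu_t)$. Put
$$\gamma^0_t=\gamma(t,0,\mu_t,\cdot),\qquad\eta_t=\gamma_t-\gamma_t^0,\qquad\hat\gamma_t=\gamma_t\vee(-X_t).$$
Then $\|\eta_t\|\le LX_t$. We also set
$$\bar\Pi(y)=\int_y^\infty\Pi(s)\,ds=\int(y+\gamma_0)^-d\nu,\qquad F_{\tau,\rho}(y)=\mathbb E\int_\tau^\rho\mathbf 1_{\{X_t\le y\}}dt,\qquad F=F_{0,T},$$
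where $\tau\le\rho\le T$ are stopping times.

Our test functions are $\phi_\varepsilon(y)=\frac\varepsilon3\big((1-y/\varepsilon)^+\big)^3$. They are $C^2$ and satisfy $\phi_\varepsilon'(0)=-1$. On $\mathbb R_+$ we have $-1\le\phi_\varepsilon'\le0$ and $0\le\phi_\varepsilon''\le2/\varepsilon$. Define
$$D_\varepsilon(t)=\tfrac12|\sigma_t|^2\phi_\varepsilon''(X_t)+\int\big[\phi_\varepsilon(X_t+\hat\gamma_t)-\phi_\varepsilon(X_t)-\hat\gamma_t\phi_\varepsilon'(X_t)\big]d\nu\ \ge0 .$$

For $s\ge0$ put $w_\varepsilon(s)=s(1\wedge s/\varepsilon)$. The bracket in $D_\varepsilon$ is at most $w_\varepsilon(|\hat\gamma_t|)$, and
$$w_\varepsilon(s+s')\le4w_\varepsilon(s)+4s'^2/\varepsilon,\qquad w_\varepsilon(\theta s)\le\theta^2w_\varepsilon(s). \tag{3.1}$$

**Lemma 3.1** (Boundary estimates). *Assume (A.1)–(A.3) and (A.5). For every relaxed control the following hold.*

*(a) $\theta^{-1}\bar\Pi(2\theta X_t)-L^2X_t\le\Lambda_t\le\theta\bar\Pi(X_t/2\theta)+L^2X_t$.*

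*(b) For stopping times $\tau\le\rho\le T$,*
$$\mathbb E[K^c_\rho-K^c_\tau]=\mathbb E\int_\tau^\rho\big[D_\varepsilon+\phi_\varepsilon'(X_t)(\beta_t+\Lambda_t)\big]dt+\mathbb E\big[\phi_\varepsilon(X_\tau)-\phi_\varepsilon(X_\rho)\big]. \tag{3.2}$$

*(c) For $0<y\le1$, we have $h(y)\mathbf 1_{\{X_t\le y\}}\le C(1+D_{4y}(t))$ and $F(y)\le C/h(y)$. In types I and II, $F(0)=0$.*

*(d) In type II there is a function $e$, independent of the control, with $e(0+)=0$ and the following property. If $F_{\tau,\rho}\le Q/h$ on $(0,1]$ for a constant $Q$, then*
$$\mathbb E\int_\tau^\rho(1+|\beta_t|+\Lambda_t)\mathbf 1_{\{X_t\le\delta\}}dt\le Q\,e(\delta),\qquad0<\delta\le1 .$$

*Proof.* (a) The negative part is subadditive, and $(y+s)^-\le s^2/(4y)$ for $y>0$. Write $\gamma^0=\gamma(t,0,\mu,\cdot)$ and use $\|\gamma(t,x,\mu,\cdot)-\gamma^0\|\le Lx$. This gives
$$\int(2x+\gamma^0)^-d\nu-L^2x\le\Lambda(t,x,\mu)\le\int(x/2+\gamma^0)^-d\nu+L^2x. \tag{3.3}$$
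Now apply (A.5).

(b) Apply Itô's formula to $\phi_\varepsilon(X)$. The jumps of $X$ are given by $\hat\gamma$ evaluated at $X_{t-}$, the compensator of $K^d$ is $\int\Lambda_t\,dt$, and $\phi_\varepsilon'(X_{t-})\,dK^c_t=-dK^c_t$. The stochastic integrals are martingales because $\phi'_\varepsilon$ is bounded.

(c) We have $\phi_{4y}''\ge1/(4y)$ on $[0,2y]$. On $\{X_t\le y\}$, Taylor's formula therefore gives
$$8D_{4y}\ge|\sigma_t|^2/y+\int w_y(\gamma_t^+)\,d\nu .$$
On the same set, (A.2), (A.5) and (3.1) give
$$h(y)\le1+\theta^2\Big(2|\sigma_t|^2/y+4\int w_y(\gamma_t^+)\,d\nu+6L^2y\Big).$$
This proves the first inequality. The second follows because $\mathbb E\int_0^TD_{4y}\,dt\le C$ by (3.2).

If $h(0+)=\infty$, we conclude that $F(0)=0$. If $h(0+)<\infty$ and $\Upsilon=\infty$, then $\bar\Pi(0)=\infty$. Hence $\Lambda_t=\infty$ on $\{X_t=0\}$, and $F(0)=0$ because $\Lambda$ is integrable.

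(d) By (a) and Fubini's theorem, the left-hand side is at most
$$CF_{\tau,\rho}(\delta)+\theta\int_0^\infty\Pi(y)\,F_{\tau,\rho}\big((2\theta y)\wedge\delta\big)\,dy .$$
Since $h((2\theta y)\wedge\delta)\ge h(y\wedge\delta)/2\theta$, we may take
$$e(\delta)=C\Big(\frac1{h(\delta)}+\int_0^\infty\frac{\Pi(y)}{h(y\wedge\delta)}\,dy\Big).$$
This tends to zero by dominated convergence, since $\Upsilon<\infty$, $\bar\Pi(1)<\infty$ and $h(0+)=\infty$. ∎

### 3.1. The Continuous Part of the Reflecting Process

**Theorem 3.1** (Creeping criterion). *Assume (A.1)–(A.3) and (A.5), and consider any relaxed control.*

*(i) In type I, $K^c\equiv0$ almost surely.*

*(ii) In type II, $dK^c$ is almost surely singular with respect to $dt$. For every stopping time $\tau$, almost surely on $\{\tau<T,\ X_\tau=0\}$, we have $K^c_t>K^c_\tau$ for all $t\in(\tau,T]$.*

*(iii) In type III, $K^c_t=\int_0^tk_s\,ds$, where*
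$$k_t=\mathbf 1_{\{X_{t-}=0\}}\Big(\int_Ab_0(t,\mu_t,a)\,q_t(da)\Big)^-.$$

*Proof.* (i) Here $\sigma_0=0$. Suppose that $\ell=\mathbb EK^c_T>0$. We show that this forces so much time near the boundary that the integrability of $\Lambda$ implies $\Upsilon<\infty$.

In (3.2) on $[0,T]$, the term $\phi_\varepsilon'\Lambda$ is nonpositive. The drift term tends to zero with $\varepsilon$ because $F(0)=0$, and $0\le\phi_\varepsilon\le\varepsilon/3$. Hence
$$\liminf_{\varepsilon\downarrow0}\mathbb E\int_0^TD_\varepsilon\,dt\ge\ell. \tag{3.4}$$

Fix $M\ge2$ and let $\varepsilon\le1$. On $\{X_t>M\varepsilon\}$ we have
$$D_\varepsilon\le\tfrac\varepsilon3\,\nu(X_t+\gamma_t<\varepsilon). \tag{3.5}$$
The expected integral of the right-hand side over this set is $\varepsilon/3$ times the expected number of jumps from above $M\varepsilon$ to below $\varepsilon$. The number of these jumps is at most $U+1$, where $U$ counts the upcrossings of $[\varepsilon,M\varepsilon]$.

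Let $\xi$ be the predictable indicator of the upcrossing periods. Since $X\ge0$, we have $\int_0^T\xi\,dX\ge(M-1)\varepsilon U-\varepsilon$. On the other hand,
$$\mathbb E\int_0^T\xi\,dX\le\mathbb E\int_0^T|\beta_t|\,dt+\mathbb EK_T\le C .$$
Consequently,
$$\mathbb E\int_0^TD_\varepsilon\mathbf 1_{\{X_t>M\varepsilon\}}dt\le\varepsilon+\frac C{M-1}. \tag{3.6}$$

Next, put
$$v(y)=\int(\gamma_0^-\wedge y)^2d\nu=2\int_0^ys\,\Pi(s)\,ds,\qquad H(y)=yh(y)+v(y).$$
The function $H$ is nondecreasing. On $\{X_t\le M\varepsilon\}$ we have $|\sigma_t|\le LM\varepsilon$ and $\hat\gamma_t^-\le\gamma_t^-\wedge M\varepsilon$. Using (3.1), (A.5) and $\|\eta_t\|\le LM\varepsilon$, we obtain on this set
$$D_\varepsilon\le L^2M^2\varepsilon+\int w_\varepsilon(\gamma_t^+)\,d\nu+\frac{M^2}\varepsilon\int(\gamma_t^-\wedge\varepsilon)^2d\nu\le C_M\frac{H(\varepsilon)}\varepsilon. \tag{3.7}$$

Choose $M$ so that $C/(M-1)<\ell/4$. By (3.4), (3.6) and (3.7), $C_MF(M\varepsilon)H(\varepsilon)/\varepsilon\ge\ell/2$ for all small $\varepsilon$. Since $H$ is nondecreasing, there are $\ell',y_0>0$ such that
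$$F(y/2\theta)\ge\ell'y/H(y),\qquad 0<y\le y_0 .$$
Lemma 3.1(a) and the integrability of $\Lambda$ now give
$$\infty>\mathbb E\int_0^T\bar\Pi(2\theta X_t)\,dt=\int_0^\infty\Pi(y)F(y/2\theta)\,dy\ge\ell'\int_0^{y_0}\frac{y\,\Pi(y)}{H(y)}\,dy .$$
Therefore
$$\frac{v(y)}{H(y)}\le2\int_0^y\frac{s\,\Pi(s)}{H(s)}\,ds\longrightarrow0\qquad(y\downarrow0).$$
Thus $H(y)\le2yh(y)$ near zero, and the finiteness of $\int_0^{y_0}y\,\Pi(y)/H(y)\,dy$ gives $\Upsilon<\infty$. This is a contradiction.

(ii) The measure $dK^c$ is carried by $\{X=0\}$, which is Lebesgue-null by Lemma 3.1(c). For the second assertion, replace $\tau$ by $T$ outside $\{\tau<T,X_\tau=0\}$. For $\delta\in(0,1]$ put
$$\rho=\inf\{t\ge\tau:K^c_t>K^c_\tau\text{ or }X_t>\delta\}\wedge T,\qquad Q=\mathbb E\int_\tau^\rho(1+|\beta_t|+\Lambda_t)\,dt<\infty .$$
Then $K^c_\rho=K^c_\tau$. Also $\phi_\varepsilon(X_\tau)\ge\phi_\varepsilon(X_\rho)$, because $\phi_\varepsilon$ is largest at $0$. By (3.2), $\mathbb E\int_\tau^\rho D_\varepsilon\,dt\le Q$ for every $\varepsilon$.

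Lemma 3.1(c) yields $F_{\tau,\rho}\le CQ/h$ on $(0,1]$. Since $X\le\delta$ on $[\tau,\rho)$, Lemma 3.1(d) gives
$$Q\le C\,e(\delta)\,Q .$$
For small $\delta$ this forces $Q=0$, so $\rho=\tau$ almost surely. On $\{\tau<T\}$, right-continuity keeps $X$ below $\delta$ for a positive time after $\tau$. Hence $K^c$ increases immediately.

(iii) We let $\varepsilon\downarrow0$ in (3.2). Here $\sigma_0=0$ and $\int|\gamma^0_t|\,d\nu\le C$. For $\varepsilon\le1$ and $X_t\le2\varepsilon$, (3.1) gives
$$D_\varepsilon\le4L^2\varepsilon+\int w_\varepsilon(|\gamma_t|)\,d\nu\le C .$$
For $X_t>2\varepsilon$, (3.5) and Markov's inequality give
$$D_\varepsilon\le\tfrac\varepsilon3\nu(|\gamma_t|>X_t/2)\le\tfrac\varepsilon3\Big(\frac4{X_t}\int|\gamma^0_t|\,d\nu+16L^2\Big).$$
Thus $D_\varepsilon$ is uniformly bounded and tends to zero where $X_t>0$. Where $X_t=0$, it tends to $\int(\gamma_t^0)^+d\nu$, while $\Lambda_t=\int(\gamma^0_t)^-d\nu$. Finally, $\phi'_\varepsilon(X_t)\to-\mathbf 1_{\{X_t=0\}}$.

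By dominated convergence, the process
$$K^c_t+\int_0^t\mathbf 1_{\{X_s=0\}}\int_Ab_0(s,\mu_s,a)\,q_s(da)\,ds$$
has mean zero at every stopping time. It is a continuous martingale of finite variation, so it vanishes. Since $K^c$ is nondecreasing, the formula follows. ∎

### 3.2. Existence of an Optimal Relaxed Control

Theorem 3.1 rules out a loss of mass from the jump part of $K$ to its continuous part under convergence of controls.

**Lemma 3.2.** *Assume (A.1)–(A.5). Let $r^n\to r$, with $(X^n,K^n,q^n)$ realized on one probability space and converging in probability to $(X,K,q)$. Then $\Lambda^n\to\Lambda$ in $L^1(dt\otimes\mathbb P)$ and $J_0(r^n)\to J_0(r)$. In type III, $k^n\to k$ weakly in $L^2(dt\otimes\mathbb P)$.*

*Proof.* By passing to subsequences, we may assume almost sure convergence. Then $X^n_t\to X_t$ for almost every $(t,\omega)$.

For $x,x'\ge\delta>0$,
$$|(x+\gamma)^--(x'+\gamma')^-|\le\big(|x-x'|+|\gamma-\gamma'|\big)\mathbf 1_{\{|\gamma|\vee|\gamma'|>\delta\}}.$$
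The Cauchy–Schwarz and Chebyshev inequalities therefore show that $\Lambda$ is continuous on $\{x>0\}$. In type III, $\Lambda(t,0,\mu)$ is continuous on $[0,T]\times\mathcal K$, and (3.3) gives
$$|\Lambda(t,x,\mu)-\Lambda(t,0,\mu)|\le\int(2x)\wedge(\theta\gamma_0^-)\,d\nu+L^2x .$$
So $\Lambda$ is then continuous up to $x=0$. In the other two types, $X_t>0$ almost everywhere. In every case, (2.2) implies $\Lambda^n\to\Lambda$ almost everywhere.

The convergence holds in $L^1$ for the following reasons.

- In type I, Theorem 3.1(i) gives $\mathbb E\int\Lambda^n_t\,dt=\mathbb EK^n_T\to\mathbb EK_T=\mathbb E\int\Lambda_t\,dt$, and Scheffé's lemma applies.
- In type II, Lemma 3.1(c),(d) give $\mathbb E\int\Lambda^n_t\mathbf 1_{\{X^n_t\le\delta\}}dt\le Ce(\delta)$. On $\{X^n_t>\delta\}$ we have $\Lambda_t^n\le C_\delta(1+X^n_t)$. Hence $(\Lambda^n)$ is uniformly integrable.
- In type III, $\Lambda^n_t\le C(1+X^n_t)$.

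Convergence of $J_0$ now follows from (2.2), the fourth-moment bound and Lemma A.1.

In type III, we have $(X_t+\gamma_t)^-\le(\gamma_t^0)^-+(X_t+\eta_t)^-$ and $\nu(|\eta_t|>X_t)\le L^2$. Thus, for every control,
$$\mathbb E\sum_{s\le T}(\Delta K_s\wedge\varepsilon)\le T\Big(\int\varepsilon\wedge(\theta\gamma_0^-)\,d\nu+L^2\varepsilon\Big),$$
and the right-hand side tends to zero with $\varepsilon$. For fixed $t$ and $\varepsilon$, Skorokhod convergence gives
$$\sum_{s\le t}(\Delta K^n_s-\varepsilon)^+\to\sum_{s\le t}(\Delta K_s-\varepsilon)^+$$
almost surely, since $t$ is almost surely a continuity point of $K$ [6, Chapter VI]. It follows that $K_t^{n,c}\to K^c_t$ in probability. The densities $k^n$ are uniformly bounded, so they converge weakly to $k$. ∎

**Theorem 3.2** (Existence of an optimal relaxed control). *Assume (A.1)–(A.5). Then $\bar J\le J$ on $\mathcal U$, with equality in types I and III. The functional $\bar J$ is continuous on $\mathcal R$ in types I and II, and lower semicontinuous in type III. It attains its minimum over $\mathcal R$.*

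*Proof.* The first assertion follows from (2.6), Theorem 3.1 and the identity $\Phi(t,\mu,\delta_a)=c\,b_0^-$.

Let $r^n\to r$. By Skorokhod's representation theorem, we may assume almost sure convergence. In type I, Lemma 3.2 proves continuity.

In type II, write
$$\mathbb E\int c_*\,dK^c=\mathbb E\int c_*\,dK-\mathbb E\int c_*\Lambda_t\,dt .$$
The measures $dK^n$ converge weakly to $dK$, their masses are uniformly integrable, and $c_*(\cdot,\mu^n_\cdot)$ converges uniformly. Hence the first term converges. The second converges by Lemma 3.2.

In type III, let $p_t$ be the threshold (2.5) for $(t,\mu_t,q_t)$ on $\{X_t=0\}$, and let $p_t=c_*(t,\mu_t)$ elsewhere. Denote by $c^n,b_0^n$ the coefficients evaluated at $\mu^n_t$. By (2.4), and since $k^n=0$ almost everywhere on $\{X^n>0\}$,
$$\mathbb E\int_0^T\mathbf 1_{\{X^n_t=0\}}\Phi(t,\mu_t^n,q_t^n)\,dt\ge\mathbb E\int_0^T\Big[p_tk^n_t-\int_A(p_t-c^n)^+(b_0^n)^-\,dq^n_t\Big]dt .$$
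By Lemmas 3.2 and A.1, the right-hand side converges to the same expression for $r$. By the choice of $p$, that expression equals $\mathbb E\int_0^T\mathbf 1_{\{X_t=0\}}\Phi(t,\mu_t,q_t)\,dt$. This proves lower semicontinuity.

Finally, $\bar J$ is bounded, and Proposition 2.1(b) applied to a minimizing sequence gives a minimizer. ∎

**Remark 3.1.** If $c$ does not depend on $a$, then $\bar J$ is the relaxed cost of [12]. The argument used above for $\int c_*\,dK$ shows that its reflection term is continuous on $\mathcal R$. This argument does not use (A.5). Thus the continuity properties of that term assumed in [12] hold automatically along sequences of controls.

### 3.3. Existence of a Strict Optimal Control

**Corollary 3.1.** *Assume (A.1)–(A.5). Suppose that, whenever $\Lambda(t,x,\mu)<\infty$, the set*
$$\big\{\big(b(t,x,\mu,a),y\big):a\in A,\ y\ge f(t,x,\mu,a)+c(t,\mu,a)\Lambda(t,x,\mu)\big\} \tag{3.8}$$
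*is convex. Then there is $\alpha^*\in\mathcal U$ with $J(\alpha^*)=\inf_{\mathcal U}J=\min_{\mathcal R}\bar J$.*

*Proof.* Let $r$ minimize $\bar J$. Since $\bar J\le J$ on $\mathcal U$, it suffices to find a strict control with $J(\alpha^*)\le\bar J(r)$.

Evaluate the coefficients at $(t,X_{t-},\mu_t)$. The set (3.8) is closed and convex, so it contains $(\int b\,dq_t,\int\tilde f\,dq_t)$. By Lemma A.3, there is a predictable $u$ such that, almost everywhere,
$$b(u_t)=\int b\,dq_t,\qquad\tilde f(u_t)\le\int\tilde f\,dq_t .$$
This control has the same state $(X,K)$, which settles type I.

In type II, replace $u_t$ on $\{X_{t-}=0\}$ by a Borel minimizer of $c(t,\mu_t,\cdot)$. This predictable set is $dt\otimes\mathbb P$-null and carries $dK^c$. The state and $J_0$ are unchanged, and (2.6) gives the claim.

In type III we modify $u$ on $\{k_t>0\}$. There, let $\chi_t$ be given by (2.5), and write
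$$\lambda_t=\int\chi_t\,dq_t,\qquad\lambda_tq'_t=\chi_tq_t,\qquad(1-\lambda_t)q_t''=(1-\chi_t)q_t. \tag{3.9}$$
A measure with zero weight in (3.9) is taken to be $q_t$. The probability $q'_t$ is carried by $\{b_0<0\}$. Moreover,
$$\int b_0\,dq_t''=0\quad\text{on }\{k_t>0,\ \lambda_t<1\}, \tag{3.10}$$
because $\int b_0(1-\chi_t)\,dq_t=-k_t+k_t$.

Put $\Psi=\tilde f+c\,b_0^-$. If $\lambda_t<1$, convexity of (3.8) gives an action $a$ with $b_0(a)=0$ and $\Psi(a)\le\int\tilde f\,dq''_t$. Therefore
$$\int\tilde f\,dq_t+\Phi=\lambda_t\int\Psi\,dq'_t+(1-\lambda_t)\int\tilde f\,dq''_t\ \ge\ \min_{\{b_0\le0\}}\Psi .$$
By Lemma A.3, we can choose $u$ predictably on $\{k_t>0\}$ so that $b_0(u_t)\le0$ and $\Psi(u_t)\le\int\tilde f\,dq_t+\Phi$. On that set, the drift changes by $k_t-b_0^-(u_t)$. Hence the same process $X$ solves the new equation, with reflecting process
$$K^d_t+\int_0^t\mathbf 1_{\{k_s>0\}}b_0^-(s,\mu_s,u_s)\,ds .$$
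Its cost is at most $\bar J(r)$. ∎

### 3.4. Approximation of Relaxed Controls by Strict Controls

**Theorem 3.3** (The relaxed cost is the envelope). *Assume (A.1)–(A.5). For every $r\in\mathcal R$ there are step controls $\alpha^n$ on the same basis such that $\delta_{u^n_t}(da)\,dt\to q$ in probability and $J(\alpha^n)\to\bar J(r)$. Consequently,*
$$\bar J(r)=\min\Big\{\liminf_nJ(\alpha^n):\alpha^n\in\mathcal U,\ \alpha^n\to r\Big\},\qquad\inf_{\mathcal U}J=\min_{\mathcal R}\bar J .$$

*Proof.* The two formulas follow from the first assertion, Proposition 2.1(c) and Theorem 3.2. We prove the first assertion separately for each type.

*Type I.* Here $J=\bar J$ on $\mathcal U$ and $\bar J$ is continuous. Any sequence given by Lemma A.2 works.

*Type II.* Take step controls $v^n$ from Lemma A.2. Refine their partitions so that the mesh $\Delta=\Delta(n)$ tends to zero. Put $\varepsilon=\Delta^{1/8}$ and $\Delta_j=t_{j+1}-t_j$.

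Define $u^n$ and its state successively on the intervals $(t_j,t_{j+1}]$. If $X^n_{t_j}\le\varepsilon$, use a minimizer of $c(t_j,\mu^n_{t_j},\cdot)$. Otherwise use $v^n$. By Lemma 3.1(c), Proposition 2.1(a) and Chebyshev's inequality,
$$\sum_j\Delta_j\,\mathbb P(X^n_{t_j}\le\varepsilon)\le\frac C{h(2\varepsilon)}+\frac{C\Delta}{\varepsilon^2}\longrightarrow0 .$$
Thus $\delta_{u_t^n}(da)\,dt\to q$ in probability, and $\bar J(\alpha^n)\to\bar J(r)$ by Theorem 3.2. It remains to show that
$$J(\alpha^n)-\bar J(\alpha^n)=\mathbb E\int_0^T\big[c(t,\mu^n_t,u^n_t)-c_*(t,\mu^n_t)\big]dK^{n,c}_t\longrightarrow0. \tag{3.11}$$
On intervals with $X^n_{t_j}\le\varepsilon$, the integrand tends to zero uniformly. This follows from uniform continuity of $c$ on $[0,T]\times\mathcal K\times A$ and equicontinuity of the flows.

For the other intervals, put
$$\tau_j=\inf\{t\ge t_j:X_t^n=0\}\wedge t_{j+1},\qquad E_j=\{X^n_{t_j}>\varepsilon,\ \tau_j<t_{j+1}\}\in\mathcal F_{\tau_j}.$$
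Proposition 2.1(a) gives $\mathbb P(E_j)\le C\Delta_j/\varepsilon^2$. The process $K^{n,c}$ is constant on $[t_j,\tau_j]$. By (2.1), its increment on $[\tau_j,t_{j+1}]$ is at most
$$Z_j=\sup_{\tau_j\le t\le t_{j+1}}|Y^n_t-Y^n_{\tau_j}|.$$
Doob's inequality and the fourth-moment bound give
$$\mathbb E[\mathbf 1_{E_j}Z_j^2]\le C\,\mathbb E\Big[\mathbf 1_{E_j}\int_{\tau_j}^{t_{j+1}}\big(1+(X^n_t)^2\big)dt\Big]\le C\Delta_j\,\mathbb P(E_j)^{1/2}.$$
By the Cauchy–Schwarz inequality,
$$\sum_j\mathbb E[\mathbf 1_{E_j}Z_j]\le C\sum_j\Delta_j^{1/2}\,\mathbb P(E_j)^{3/4}\le C\Delta^{1/4}\varepsilon^{-3/2}=C\Delta^{1/16}.$$
This proves (3.11).

*Type III.* We use two time scales. The slower one alternates between the actions that should pay for the reflection and a mixture with zero effective drift. The faster one is ordinary chattering.

Take $\chi_t$ from (2.5) on $\{k_t>0\}$ and $\chi_t=0$ elsewhere. Define $\lambda,q',q''$ by (3.9). With $\operatorname{frac}$ denoting the fractional part, let
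$$S_m=\{(t,\omega):\operatorname{frac}(mt)<\lambda_t(\omega)\},\qquad q^m=\mathbf 1_{S_m}q'+\mathbf 1_{S_m^c}q''.$$
These are predictable. For each $\omega$, $\mathbf 1_{S_m}\to\lambda$ weakly* in $L^\infty[0,T]$. This is clear when $\lambda$ takes finitely many values, and the general case follows by squeezing $\lambda$ between such functions. Hence $q^m\to q$.

Let $r^m$ be the corresponding relaxed control, with density $k^m$, and let $b_0^m,c^m$ be the coefficients evaluated at its flow. By (2.2), $b_0^m\to b_0$ and $c^m\to c$ uniformly. Since $\lambda q'=\chi q$,
$$G_m:=\mathbb E\int_0^T\mathbf 1_{S_m}\int_Ac^m(b_0^m)^-dq_t'\,dt\longrightarrow\mathbb E\int_0^T\mathbf 1_{\{X_t=0\}}\Phi(t,\mu_t,q_t)\,dt. \tag{3.12}$$
In the same way,
$$\mathbb E\int_0^T\mathbf 1_{S_m}\int_A(b_0^m)^-dq_t'\,dt\longrightarrow\mathbb E\int_0^Tk_t\,dt. \tag{3.13}$$
On $\{k>0\}\setminus S_m$, we have $\lambda<1$. There, (3.10) and Theorem 3.1(iii) give $k^m\le\sup|b_0^m-b_0|$. Together with the weak convergence $k^m\to k$, this yields
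$$\mathbb E\int_0^T\mathbf 1_{S_m^c}k^m_t\,dt\le\mathbb E\int_0^T\mathbf 1_{\{k_t=0\}}k^m_t\,dt+T\sup|b_0^m-b_0|\longrightarrow0. \tag{3.14}$$

For any strict control $\alpha$, write $c^\alpha_t=c(t,\mu_t^\alpha,u_t)$ and $l^\alpha_t=b_0^-(t,\mu^\alpha_t,u_t)$. Theorem 3.1(iii) gives $0\le k^\alpha\le l^\alpha$. Therefore
$$\Big|\mathbb E\int_0^Tc^\alpha\big(k^\alpha-\mathbf 1_{S_m}l^\alpha\big)dt\Big|\le C\,\mathbb E\int_0^T\big(2\cdot\mathbf 1_{S_m^c}k^\alpha+\mathbf 1_{S_m}l^\alpha-k^\alpha\big)dt .$$
Apply this to step controls $\alpha^{m,n}$ approximating $q^m$ as in Lemma A.2. Letting $n\to\infty$, and using (2.6) and Lemmas 3.2 and A.1, we obtain
$$\limsup_n\big|J(\alpha^{m,n})-J_0(r^m)-G_m\big|\le C\,\mathbb E\int_0^T\Big(2\cdot\mathbf 1_{S_m^c}k^m_t+\mathbf 1_{S_m}\int_A(b_0^m)^-dq'_t-k_t^m\Big)dt .$$
The right-hand side tends to zero as $m\to\infty$, by (3.13), (3.14) and Lemma 3.2. Also $J_0(r^m)+G_m\to\bar J(r)$, by (3.12) and Lemma 3.2. A diagonal choice $n=n(m)$ finishes the proof. ∎

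### 3.5. Examples

**Example 3.1** (The three types). Let $\sigma_0=0$ and $\gamma_0(z)=z$. Suppose that $\nu$ has bounded support and a density comparable to $|z|^{-1-\kappa_\pm}$ as $z\to0\pm$, where $\kappa_\pm\in(0,2)$. Then $\Pi(y)\asymp y^{-\kappa_-}$ near zero. The function $h(y)$ is comparable to $1$, $\log(1/y)$ or $y^{1-\kappa_+}$, according as $\kappa_+<1$, $\kappa_+=1$ or $\kappa_+>1$. Thus the type is

- I if $\kappa_-\ge\max(1,\kappa_+)$;
- II if $\kappa_+\ge1$ and $\kappa_-<\kappa_+$;
- III if $\kappa_+,\kappa_-<1$.

**Example 3.2** (Averaging fails in types II and III). Let $x_0=0$, $A=\{-1,1\}$, $\gamma=0$ and $f=g=0$.

Take first $b=0$, $\sigma=1$ and $c(a)=1+a$. For $q\equiv\delta_1$, averaging gives $2\,\mathbb EK_T>0$. The relaxed cost is $0$, and by Theorem 3.3 step controls converging to $q$ approach this cost.

Next take $b=a$, $\sigma=0$, $c(-1)=0$ and $c(1)=-1$. Every strict control has cost $0$, because reflection occurs only under the action $-1$. For $q\equiv\frac34\delta_{-1}+\frac14\delta_1$, we have $X=0$ and $K_t=t/2$. The average price gives the cost $-T/8$, and the lowest price gives $-T/2$. Both lie below the value of the strict problem. The rule (2.3) gives the correct cost $0$.

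**Example 3.3** (The usual Roxin condition is insufficient). Take
$$A=[-1,1],\quad x_0=1,\quad\nu=\delta_1,\quad\gamma=-2,\quad\sigma=0,\quad b=a-2,$$
$$f=x\wedge|x-1|,\quad c=1-a^2,\quad g=0 .$$
The sets $\{(b,f):a\in A\}$ are segments, so the Roxin condition of [12] holds. Between jumps, the state moves with velocity $u_t$.

Under $q\equiv\frac12(\delta_{-1}+\delta_1)$, the state equals $1$ until the first jump and $0$ afterwards. Its relaxed cost is zero, so $\inf_{\mathcal U}J=0$ by Theorem 3.3. A strict control of zero cost must keep $X=1$ until the first jump. It must therefore use $u=0$ at almost all of those times, where $c\Lambda=1$. By (2.6), its cost is positive. Hence no strict optimal control exists.

## Appendix A. Auxiliary Theorems

**Lemma A.1** (Stable convergence [5]). *Let $q^n\to q$ in probability in $\mathcal V$. Let $\psi^n,\psi$ be measurable functions of $(t,\omega,a)$, continuous in $a$, such that*
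$$\mathbb E\int_0^T\sup_a|\psi|\,dt<\infty,\qquad\mathbb E\int_0^T\sup_a|\psi^n-\psi|\,dt\to0 .$$
*Then $\mathbb E\int_0^T\!\int_A\psi^n\,dq^n_t\,dt\to\mathbb E\int_0^T\!\int_A\psi\,dq_t\,dt$.*

**Lemma A.2** (Chattering lemma [3]). *For every predictable $\mathcal P(A)$-valued process $q$, there are step processes $u^n$ on the same basis such that $\delta_{u^n_t}(da)\,dt\to q$ in probability in $\mathcal V$.*

**Lemma A.3** (Measurable minimizers [1, Theorem 18.19]). *Let $E$ be a measurable space, and let $\psi:E\times A\to\mathbb R$ be measurable in its first variable and continuous in its second. Then $\psi(\zeta,\cdot)$ has a minimizer depending measurably on $\zeta\in E$.*

In Corollary 3.1, this lemma is applied on the predictable $\sigma$-field to the functions $|b-\int b\,dq_t|+(\tilde f-\int\tilde f\,dq_t)^+$ and $b_0^++(\Psi-\int\tilde f\,dq_t-\Phi)^+$. Their minima are zero on the sets concerned.
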